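# Asymptotic Efficiency of the Knowledge Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotic simple regret of the knowledge gradient (KG) for noisy Bayesian optimization on a continuous domain. KG evaluates the point that most increases the expected maximum of the posterior mean. For any Gaussian prior with $C^{2,\alpha}$ sample paths and nonconstant partial derivatives, we define an instance-dependent benchmark $B_T(f)$ at a nondegenerate maximizer. No policy asymptotically improves on this benchmark, even if it knows the horizon $T$. We prove that KG comes within a factor $e/(e-1)<1.59$ of it, in every dimension and at every positive noise level, without a submodularity assumption. Both statements concern the mean of the normalized regret, truncated at an arbitrarily large constant. For the squared-exponential kernel the factor is $1$, so KG is asymptotically efficient. For Matérn kernels of smoothness $\nu>2$, the regret of KG is of order $T^{-(1-1/\nu)}$ in probability. This rate is optimal and its exponent does not depend on the dimension. Nonadaptive designs, and policies with cumulative regret near $\sqrt T$, are slower by a power of $T$.

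## 1 Introduction

Bayesian optimization searches for the maximizer of an unknown function by maintaining a Gaussian posterior and choosing each evaluation with an acquisition rule. Standard rules include expected improvement (Jones et al., 1998), upper confidence bounds (Srinivas et al., 2010), and Thompson sampling (Russo and Van Roy, 2014). With noisy observations, their guarantees are usually derived from cumulative regret, which cannot grow more slowly than $\sqrt T$ even in one dimension (Scarlett, 2018). This route therefore cannot give simple regret below $T^{-1/2}$. For expected improvement under a Matérn prior in dimension $d$, Wang et al. (2025) report the rate $T^{-\nu/(2\nu+d)}$ up to logarithms.

The knowledge gradient values an evaluation only through its effect on the final recommendation. It was developed for finitely many alternatives (Gupta and Miescke, 1996; Frazier et al., 2008, 2009) and is now a standard choice for noisy continuous problems (Scott et al., 2011; Frazier, 2018). On finite sets, Ryzhov (2016) studied its limiting allocation, and Wang and Powell (2018) gave a guarantee under the assumption that the value of information is submodular. On continuous domains, Bect et al. (2019) proved consistency by a supermartingale argument.

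Bect et al. point out that consistency gives little reason to prefer a sequential rule, since a dense deterministic design is also consistent. They leave convergence rates as the missing justification. A natural target comes from stochastic approximation. Near a nondegenerate maximum of a $\nu$-smooth function, the best rate is $T^{-(1-1/\nu)}$ (Fabian, 1967; Chen, 1988; Polyak and Tsybakov, 1990; Belitser et al., 2012). The procedures attaining it use specially constructed local designs and bandwidths. To our knowledge, no standard acquisition rule has been shown to attain it, and no polynomial rate has been published for noisy KG on a continuous domain.

We show that unmodified KG attains this rate, and that it nearly attains the best constant for every smooth prior. Once the posterior mean has the right shape, regret is governed by uncertainty about the gradient at the maximizer, and KG reduces this uncertainty greedily. A variational inequality compares each greedy step with the best use of the whole budget. It yields a linear recursion for the reciprocal of the risk, from which the factor $e/(e-1)$ follows.

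**Contributions**

1. We introduce a benchmark that bounds both the local risk of every design and the progress available from one more evaluation.
2. We prove that KG is asymptotically within $e/(e-1)$ of this benchmark and that no policy improves on it. The comparison holds on every set of regular objectives with positive prior probability.
3. We deduce the optimal rate for Matérn priors with $\nu>2$ and the optimal constant for squared-exponential priors. We also separate KG from nonadaptive designs and from policies with small cumulative regret.

## 2 The Knowledge-Gradient Algorithm

### 2.1 Optimization Setting

Let $f$ be a centered Gaussian process on $X=[0,1]^d$ with covariance $k$ and reproducing kernel Hilbert space $\mathcal H$. We assume throughout that

- the sample paths lie in $C^{2,\alpha}(X)$ for some $\alpha\in(0,1)$, and
- $\operatorname{Var}(\partial_i f(x))>0$ for every $i$ and $x$.

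At round $t$ the learner chooses $x_t\in X$ and observes $f(x_t)$ plus independent $\mathcal N(0,\tau^2)$ noise, where $\tau>0$. Let $\mathcal F_t$ be the history after $t$ observations, including any randomization used to choose $x_{t+1}$. Write $\mathbb E_t$, $\mu_t$ and $k_t$ for the posterior expectation, mean and covariance, and put $\sigma_t^2(x):=k_t(x,x)$. After $T$ rounds the learner recommends $\hat x_T$ and incurs the simple regret
$$
\mathrm{Reg}(T):=\max_X f-f(\hat x_T).
$$

Suppose $u\in C^2(X)$ has a unique maximizer $x_u$, and let $J:=\{i:0<(x_u)_i<1\}$ be its free coordinates. We call $u$ *regular* if $\partial_i u(x_u)\ne0$ for every $i\notin J$ and the matrix $H_u:=-\nabla_J^2u(x_u)$ is positive definite. Let $\mathcal R$ be the set of regular functions with $J\neq\emptyset$. For the kernels in Section 4, $f$ is regular almost surely. If $f$ is regular and its maximizer is a vertex, the regret of KG is eventually zero (Lemma 3). We therefore focus on $\mathcal R$.

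### 2.2 Acquisition Function and Sampling Rule

An evaluation at $x$ changes the posterior mean to $\mu_t+b_{t,x}Z$, where $Z\sim\mathcal N(0,1)$ is independent of $\mathcal F_t$ and
$$
b_{t,x}:=\frac{k_t(\cdot,x)}{\sqrt{\tau^2+\sigma_t^2(x)}}.
$$
The knowledge gradient and the resulting policy are
$$
\mathrm{KG}_t(x):=\mathbb E_Z\Big[\max_X(\mu_t+b_{t,x}Z)\Big]-\max_X\mu_t,
\qquad
x_{t+1}\in\arg\max_X\mathrm{KG}_t,
\qquad
\hat x_t\in\arg\max_X\mu_t. \tag{1}
$$
Ties are broken by any measurable rule. The policy does not use the horizon.

### 2.3 Local Risk and the Design Benchmark

Fix a nonempty set $J$ of coordinates and a positive definite matrix $H$ on $\mathbb R^J$, and put $Q:=(2H)^{-1/2}$. Near a maximum with Hessian $-H$, the regret of a point $x$ on the same face is approximately $|Q\nabla_Jf(x)|^2$. We accordingly define the *local risk* and the *local gain* by
$$
v_t(x,H):=\mathbb E_t\big|Q\nabla_J(f-\mu_t)(x)\big|^2,
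\qquad
\Gamma_t(x,H):=\tau^{-2}\max_{y\in X}\big|\operatorname{Cov}_t\big(Q\nabla_Jf(x),f(y)\big)\big|^2 .
$$

For $g=(g_i)_{i\in J}\in\mathcal H^J$, let $\|g\|_{\mathcal H}^2:=\sum_i\|g_i\|_{\mathcal H}^2$, $\|g\|_\infty:=\max_X|g|$, and $\ell_x(g):=\sum_{i\in J}(Q\nabla_Jg_i(x))_i$. For real $n\ge1$, the benchmark is
$$
B_n(x,H):=\sup\Big\{\ell_x(g)^2:\ \|g\|_{\mathcal H}^2+n\tau^{-2}\|g\|_\infty^2\le1\Big\}. \tag{2}
$$
For $u\in\mathcal R$, we abbreviate $B_n(u):=B_n(x_u,H_u)$.

Equation (2) measures how much the gradient can be changed by a perturbation that is plausible under the prior and hard to detect with $n$ evaluations, wherever they are placed. Such expressions are classical in optimal design (Elfving, 1952; Chaloner, 1984) and in the estimation of linear functionals (Donoho, 1994).

**Proposition 1 (Risk and gain inequalities).** *For every policy, every $t\ge1$ and every $n\ge1$, the following hold at all $(x,H)$:*
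$$
v_t\ge B_t,
\qquad
\Gamma_t\ge\frac{v_t}{n}\Big(\frac{v_t}{B_n}-1\Big). \tag{3}
$$

Both inequalities come from representing the gradient in the posterior Hilbert space. The proof is in Appendix A.

**Discussion 1 (Difference from submodular guarantees).** The constant $1-1/e$ is familiar from greedy submodular maximization (Nemhauser et al., 1978), and Wang and Powell (2018) obtain it for KG under a submodularity assumption. Their guarantee concerns the value gained from sampling. Collecting a fixed fraction of that value does not imply that regret tends to zero, whereas our factor multiplies the regret itself.

Greedy design for a fixed quadratic loss goes back to Wynn (1970). Bian et al. (2017) give approximation guarantees for the variance reduction, and Mussmann (2026) gives one for the risk in Bayesian linear regression. In our problem the loss is not quadratic, the functional to be estimated depends on the unknown maximizer, and the model may be infinite-dimensional.

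## 3 Regret Analysis

Expectations in this section are over the prior, the noise and any randomization of the policy. The prior and the noise level are fixed as $T\to\infty$.

### 3.1 Main Results

**Theorem 1 (Asymptotic regret bound for KG).** *Let $\mathcal E\subseteq\mathcal R$ be a Borel subset of $C^2(X)$ with $\mathbb P(f\in\mathcal E)>0$. For all $M\ge1$ and $\kappa\ge1$, the policy (1) satisfies*
$$
\limsup_{T\to\infty}\ \mathbb E\left[\min\Big\{M,\frac{\mathrm{Reg}(T)}{B_{\kappa T}(f)}\Big\}\,\middle|\,f\in\mathcal E\right]\le\frac1{1-e^{-1/\kappa}}. \tag{4}
$$
*In particular, for $\kappa=1$ the right-hand side is $e/(e-1)$.*

The bound does not depend on $M$, the kernel, the dimension or the noise level. The next theorem shows that $B_T(f)$ is the correct normalization.

**Theorem 2 (Lower bound for all policies).** *For $\mathcal E$ and $M$ as in Theorem 1,*
$$
\liminf_{T\to\infty}\ \inf\ \mathbb E\left[\min\Big\{M,\frac{\mathrm{Reg}(T)}{B_T(f)}\Big\}\,\middle|\,f\in\mathcal E\right]\ge1-\frac1M, \tag{5}
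$$
*where the infimum is over all policies and recommendation rules. These may depend on $T$ and $\mathcal E$.*

Letting $M\to\infty$, no policy asymptotically improves on KG by more than the factor $e/(e-1)$. This remains true for a competitor tailored to an arbitrarily small set of objectives of positive probability.

As is customary in asymptotic statistics, the truncation disregards events whose probability tends to zero. Theorem 1 does not bound the untruncated mean $\mathbb E[\mathrm{Reg}(T)]$, which may be dominated by rare objectives with nearly tied peaks. It also gives no bound on the time needed to reach the asymptotic regime. We do not claim that $e/(e-1)$ is the smallest universal constant.

### 3.2 Proof Sketch

We outline the argument here and give the complete proofs in Appendices B and C.

**Local gain.** By consistency, $\mu_t$ is eventually close to $f$ in $C^2$. A second-order expansion of (1) then shows that the largest KG value is at least $(1-o(1))\Gamma_t$. Proposition 1 converts this into a lower bound in terms of the local risk.

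**Localization.** The largest KG value is the expected one-step decrease of the posterior regret. However, posterior regret includes unlikely scenarios in which a distant point is optimal, so it need not be comparable to the local risk. We remove these scenarios by stopping the posterior mean when it leaves a small $C^2$ ball and suppressing any large final jump. Gaussian increments are symmetric, so the modified process is still a martingale. Its limit is a surrogate objective whose posterior regret $L_t$ is at most $(1+o(1))v_t$. The modification has a negligible effect on the gain in all but polylogarithmically many rounds.

**The recursion.** After $o(T)$ rounds, the benchmark $B_n(\hat x_t,H)$ with $n=\kappa T$ is essentially a constant $B$. Up to small errors, Jensen's inequality shows that $a_t:=\mathbb E L_t/B$ satisfies $a_{t+1}\le a_t-a_t(a_t-1)/n$. Hence
$$
\frac1{a_{t+1}}\ge\Big(1-\frac1n\Big)\frac1{a_t}+\frac1n .
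$$
This gives $a_T\le1/(1-e^{-T/n})$, however large the initial risk was.

**Lower bound.** We give the competitor $\lfloor\sqrt T\rfloor$ additional evaluations, which makes its posterior consistent. The location of the maximizer is then approximately Gaussian under the posterior. Anderson's inequality and $v_t\ge B_t$ yield (5).

## 4 Examples and Comparisons

We apply the theorems to Matérn priors with $\nu>2$ and to squared-exponential priors. Both satisfy the assumptions of Section 2.1, and two standard results show that their paths are almost surely regular.

First, a continuous Gaussian process on a compact metric space has an almost surely unique maximizer if $\operatorname{Var}(f(x)-f(y))>0$ for $x\neq y$ (Kim and Pollard, 1990, Lemma 2.6). Second, a Gaussian field on a cube with $C^{2,\alpha}$ paths is almost surely a Morse function if its first and second derivatives at each point are jointly nondegenerate (Adler and Taylor, 2007, Corollary 11.3.2). This means that every critical point of its restriction to an open face is nondegenerate and has nonzero partial derivatives normal to that face. A positive spectral density implies both hypotheses.

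The results of this section are proved in Appendix D.

### 4.1 Matérn Priors

**Corollary 1 (Optimal rate).** *For a Matérn prior with $\nu>2$, we have $B_T(u)\asymp T^{-(1-1/\nu)}$ for every $u\in\mathcal R$. Consequently, KG satisfies*
$$
\mathrm{Reg}(T)=O_{\mathbb P}\big(T^{-(1-1/\nu)}\big).
$$
*No policy has regret $o_{\mathbb P}(T^{-(1-1/\nu)})$ on a subset of $\mathcal R$ of positive probability.*

For the common choice $\nu=5/2$, the rate is $T^{-3/5}$ in every dimension.

### 4.2 Squared-Exponential Priors

**Corollary 2 (Optimal constant).** *Let $k(x,y)=\exp(-|x-y|^2/(2l^2))$ with $l>0$. Then $B_T(u)=T^{-1+o(1)}$ for every $u\in\mathcal R$. For $\mathcal E$ and $M$ as in Theorem 1, KG satisfies*
$$
\limsup_{T\to\infty}\ \mathbb E\left[\min\Big\{M,\frac{\mathrm{Reg}(T)}{B_T(f)}\Big\}\,\middle|\,f\in\mathcal E\right]\le1. \tag{6}
$$
*Equation (6) also holds whenever $\mathcal H$ is finite-dimensional.*

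This matches Theorem 2 as $M\to\infty$. For these priors, planning more than one step ahead brings no first-order improvement in the truncated risk.

### 4.3 Nonadaptive Designs and No-Regret Policies

**Proposition 2 (Two separations).** *For every $\varepsilon>0$ there is $c>0$ such that the following hold for all large $T$ and every recommendation rule.*

1. *Suppose the prior is Matérn with $\nu>2$, and $x_1,\dots,x_T$ are chosen independently of $f$ and the noise. Then*
$$
\mathbb P\Big(f\in\mathcal R,\ x_f\in(0,1)^d,\ \mathrm{Reg}(T)\le c\,T^{-\frac{2\nu-2}{2\nu+d}}\Big)\le\varepsilon .
$$
2. *Suppose the prior is stationary. For every policy and every $A\ge\sqrt T$,*
$$
\mathbb P\Big(f\in\mathcal R,\ \sum_{t=1}^T\big(\max_Xf-f(x_t)\big)\le A,\ \mathrm{Reg}(T)\le \frac cA\Big)\le\varepsilon .
$$

With Corollary 1, the first statement gives KG the advantage over nonsequential designs that Bect et al. (2019) asked for. The second is a version of the trade-off between cumulative and simple regret found in other settings by Bubeck et al. (2011) and Shamir (2013).

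Iwazaki (2025) proves that GP-UCB has cumulative regret $\tilde O(\sqrt T)$ with high probability under squared-exponential and sufficiently smooth Matérn priors. By Proposition 2, no recommendation computed from such a run typically has regret below $T^{-1/2}$ by more than a logarithmic factor when $f\in\mathcal R$. Under the squared-exponential prior, KG attains $T^{-1+o(1)}$.

## References

- R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.
- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 1955.
- J. Bect, F. Bachoc, and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 2019.
- E. Belitser, S. Ghosal, and H. van Zanten. Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *Ann. Statist.*, 2012.
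- A. A. Bian, J. M. Buhmann, A. Krause, and S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. *ICML*, 2017.
- S. Bubeck, R. Munos, and G. Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. *Theoret. Comput. Sci.*, 2011.
- K. Chaloner. Optimal Bayesian experimental design for linear models. *Ann. Statist.*, 1984.
- H. Chen. Lower rate of convergence for locating a maximum of a function. *Ann. Statist.*, 1988.
- D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
- G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 1952.
- V. Fabian. Stochastic approximation of minima with improved asymptotic speed. *Ann. Math. Statist.*, 1967.
- P. I. Frazier. A tutorial on Bayesian optimization. arXiv:1807.02811, 2018.
- P. I. Frazier, W. B. Powell, and S. Dayanik. A knowledge-gradient policy for sequential information collection. *SIAM J. Control Optim.*, 2008.
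- P. I. Frazier, W. B. Powell, and S. Dayanik. The knowledge-gradient policy for correlated normal beliefs. *INFORMS J. Comput.*, 2009.
- S. S. Gupta and K. J. Miescke. Bayesian look ahead one-stage sampling allocations for selection of the best population. *J. Statist. Plann. Inference*, 1996.
- S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*, 2025.
- D. R. Jones, M. Schonlau, and W. J. Welch. Efficient global optimization of expensive black-box functions. *J. Global Optim.*, 1998.
- J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.*, 1990.
- S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. Preprint, 2026.
- G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 1978.
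- B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.*, 1990.
- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.*, 2014.
- I. O. Ryzhov. On the convergence rates of expected improvement methods. *Oper. Res.*, 2016.
- J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. *ICML*, 2018.
- W. Scott, P. I. Frazier, and W. B. Powell. The correlated knowledge gradient for simulation optimization of continuous parameters using Gaussian process regression. *SIAM J. Optim.*, 2011.
- O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.
- N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
- J. Wang, H. Wang, S. H. Ng, and C. G. Petra. Bayesian optimization with expected improvement: no regret and the choice of incumbent. arXiv:2508.15674, 2025.
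- Y. Wang and W. B. Powell. Finite-time analysis for the knowledge-gradient policy. *SIAM J. Control Optim.*, 2018.
- H. P. Wynn. The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.*, 1970.

## Appendix A. Proof of Proposition 1

The posterior covariance $k_t$ is the reproducing kernel of $\mathcal H$ under the inner product
$$
\langle g,h\rangle_t:=\langle g,h\rangle_{\mathcal H}+\tau^{-2}\sum_{s=1}^tg(x_s)h(x_s). \tag{7}
$$
We extend this inner product to $\mathcal H^J$ by summing over components. Let $r(y):=\operatorname{Cov}_t(Q\nabla_Jf(x),f(y))$. Its $i$th component represents the functional $h\mapsto(Q\nabla_Jh(x))_i$. Therefore
$$
\ell_x(g)=\langle r,g\rangle_t,
\qquad
\ell_x(r)=\|r\|_t^2=v_t,
\qquad
\tau^{-2}\|r\|_\infty^2=\Gamma_t .
$$
Every $g$ that is feasible in (2) for $n=t$ has $\|g\|_t\le1$. The Cauchy–Schwarz inequality then gives $B_t\le v_t$.

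For the second inequality, use a multiple of $r$ in (2). Since $\|r\|_{\mathcal H}^2\le v_t$,
$$
B_n\ge\frac{\ell_x(r)^2}{\|r\|_{\mathcal H}^2+n\Gamma_t}\ge\frac{v_t^2}{v_t+n\Gamma_t}. \tag{8}
$$
Here $v_t>0$, because our assumption on the partial derivatives makes $\ell_x$ a nonzero functional. Rearranging proves the claim. ∎

## Appendix B. Proof of Theorem 1

### B.1 Setup and three tools

An unlabelled norm $\|\cdot\|$ is the norm of $C^2(X)$. Positive constants $c$ and $C$ may change between occurrences. They may depend on the prior, $\tau$, $\kappa$, and the quantities $u,H,\eta$ fixed below, but never on $t$, $n$ or $T$.

By Fernique's theorem, $\|f\|_{C^{2,\alpha}}$ has finite moments. Every $g\in\mathcal H$ equals $\mathbb E[f\xi]$ for a centered Gaussian variable $\xi$ with variance $\|g\|_{\mathcal H}^2$. Hence $\|g\|_{C^{2,\alpha}}\le C\|g\|_{\mathcal H}$. Since $\|k_t(\cdot,x)\|_{\mathcal H}\le\|k_t(\cdot,x)\|_t=\sigma_t(x)$, this gives
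$$
\|b_{t,x}\|\le C\sigma_t(x). \tag{9}
$$
Write $V_t:=\max_X\mathrm{KG}_t$. Because $Z$ is centered, (1) can be written with a nonnegative integrand:
$$
\mathrm{KG}_t(x)=\mathbb E_Z\Big[\max_X(\mu_t+b_{t,x}Z)-(\mu_t+b_{t,x}Z)(\hat x_t)\Big]. \tag{10}
$$

**Lemma 1 (Regularity of the benchmark).** *Let $\gamma:=\alpha/(4+2\alpha)$.*

1. *$B_n$ is nonincreasing in $n$, $nB_n$ is nondecreasing, and $B_n(x,H)\ge c/n$ uniformly in $x$.*
2. *If $H'\succeq H/\theta$, then $B_n(x,H')\le\theta B_n(x,H)$.*
3. *$\big|\sqrt{B_n(x,H)}-\sqrt{B_n(x',H)}\big|\le Cn^{-\gamma}|x-x'|$.*

*Proof.* The monotonicity statements follow from
$$
B_n=\sup_{g\ne0}\frac{\ell_x(g)^2}{\|g\|_{\mathcal H}^2+n\tau^{-2}\|g\|_\infty^2}.
$$
Equation (8) also holds for $t=0$. There $v_0(\cdot,H)$ is continuous and positive, and $\Gamma_0(\cdot,H)$ is bounded. Thus $B_1\ge c$, which proves the first part.

For the second part, put $Q':=(2H')^{-1/2}$ and $R:=Q'Q^{-1}$. The operator norm of $R$ is at most $\sqrt\theta$. The functional associated with $H'$ is $g\mapsto\ell_x(R^\top g)$, and replacing $g$ by $R^\top g$ multiplies each norm in (2) by at most $\sqrt\theta$.

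For the third part, Hölder interpolation on the cube shows that every feasible $g$ satisfies
$$
\|g_i\|\le C\|g_i\|_\infty^{\alpha/(2+\alpha)}\|g_i\|_{C^{2,\alpha}}^{2/(2+\alpha)}\le Cn^{-\gamma}.
$$
Thus $\sqrt{B_n(\cdot,H)}$ is a supremum of $Cn^{-\gamma}$-Lipschitz functions. ∎

**Lemma 2 (Perturbation of a regular maximum).** *Fix $u\in\mathcal R$ with free coordinates $J$, and fix $\eta\in(0,1)$. Put*
$$
\theta:=1+\eta,\qquad H:=H_u,\qquad Q:=(2H)^{-1/2},\qquad Pz:=(H/2)^{1/2}z_J .
$$
*There is $\delta>0$ such that every function within distance $\delta$ of $u$ lies in $\mathcal R$ and has its maximizer on the same open face as $u$. Moreover, for any two such functions $w,w'$ and any $y\in X$, the vector $W:=Q\nabla_Jw(x_{w'})$ satisfies*

- *(a) $\theta^{-1}H\preceq H_w\preceq\theta H$;*
- *(b) $\theta^{-1}|W|^2\le\max w-w(x_{w'})\le\theta|W|^2$;*
- *(c) $|P(x_w-x_{w'})-W|\le\eta|W|$, and hence $|x_w-x_{w'}|\le C|W|$;*
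- *(d) $\max w-w(y)\ge\min\{\delta,\theta^{-1}|P(y-x_w)|^2\}$ and $\max w-w(y)\ge c|y-x_w|^2$.*

*Proof.* Fix a small $\epsilon>0$. Choose a small box neighborhood $U$ of $x_u$ in $X$, on which the coordinates in $J$ stay inside $(0,1)$. By continuity and the uniqueness of $x_u$, we can choose $U$ and then $\delta$ so that every $w$ within distance $\delta$ of $u$ has the following properties:

- On $U$, each $\partial_iw$ with $i\notin J$ has the sign of $\partial_iu(x_u)$ and is bounded away from zero.
- On $U$, $(1-\epsilon)H\preceq-\nabla_J^2w\preceq(1+\epsilon)H$.
- Outside $U$, $w\le\max w-\delta$.

By the first property, projecting a point of $U$ onto the face of $x_u$ increases $w$ by at least a constant times the distance moved. Thus $w$ is maximized on that face, at a unique point with $\nabla_Jw(x_w)=0$.

For $y\in U$ on the face, Taylor's formula gives
$$
(1-\epsilon)|P(y-x_w)|^2\le\max w-w(y)\le(1+\epsilon)|P(y-x_w)|^2 .
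$$
Also, $\nabla_Jw(x_{w'})=\bar H(x_w-x_{w'})_J$, where $\bar H$ is an average of $-\nabla_J^2w$ along a segment in $U$. Hence $W=H^{-1/2}\bar HH^{-1/2}P(x_w-x_{w'})$, and
$$
|W-P(x_w-x_{w'})|\le\epsilon|P(x_w-x_{w'})|.
$$
All four claims follow when $\epsilon$ is small enough in terms of $\eta$. ∎

The second part of the next lemma is a form of the consistency theorem of Bect et al. (2019). We include a proof because we need convergence in $C^2$.

**Lemma 3 (Sampled variances and consistency).**

1. *Under any policy and for any $s\in(0,1]$, at most $Cs^{-d-2}$ rounds satisfy $\sigma_t(x_{t+1})>s$.*
2. *Under KG, almost surely $\max_X\sigma_t\to0$ and $\|\mu_t-f\|\to0$. If $f$ is regular and $x_f$ is a vertex, then $\hat x_t=x_f$ eventually.*

*Proof.* Partition $X$ into at most $Cs^{-d}$ cubes, on each of which the prior standard deviation of $f(x)-f(y)$ is at most $s/2$. For a fixed design with at least $4\tau^2/s^2$ points in one cube, the average of their observations predicts $f$ anywhere in that cube with root mean square error at most $s$. Posterior variances depend only on the design points, so $\sigma_t\le s$ on that cube. This proves the first part.

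For the second part, $\mu_t=\mathbb E_tf$ converges almost surely in the separable space $C^2(X)$. Since $\sum_t\mathbb EV_t\le\mathbb E\max f<\infty$, we also have $V_t\to0$ almost surely.

Fix $z\in X$ and let $s_t^2(z):=\operatorname{Var}_t(f(z)-f(\hat x_t))$. For at least one $x\in\{z,\hat x_t\}$,
$$
\big|\operatorname{Cov}_t\big(f(z)-f(\hat x_t),f(x)\big)\big|\ge s_t^2(z)/2 .
$$
Restricting the maximum in (10) to $\{z,\hat x_t\}$ gives
$$
V_t\ge\mathbb E_Z\big(c\,s_t^2(z)Z-2\|\mu_t\|_\infty\big)_+ .
$$
It follows that $\max_zs_t(z)\to0$. The first part gives $\sigma_t(x_{t+1})\to0$, so
$$
\max_X\sigma_t\le\sigma_t(x_{t+1})+2\max_zs_t(z)\to0 .
$$
Bounded convergence now yields $\mathbb E(\mu_t(x)-f(x))^2\to0$ for each $x$, which identifies the limit of $\mu_t$ as $f$. The statement about vertices follows from the first and third properties in the proof of Lemma 2, which do not require $J\neq\emptyset$. ∎

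**Reduction to one ball.** Fix $\eta\in(0,1)$. By separability, $\mathcal E$ is a countable disjoint union of Borel sets, each lying within distance $\delta/4$ of some $u\in\mathcal R$, where $\delta=\delta(u,\eta)$ comes from Lemma 2. We call these sets *pieces*. The loss in (4) is bounded by $M$, so asymptotic bounds for the pieces can be summed.

We now fix one piece and use the notation of Lemma 2. In particular, $J$ and $H$ are deterministic. Put $n:=\kappa T$ and abbreviate
$$
v_t:=v_t(\hat x_t,H),\qquad \Gamma_t:=\Gamma_t(\hat x_t,H),\qquad B_n(x):=B_n(x,H).
$$

### B.2 The surrogate objective

By (9), there is $s_0>0$ such that $\sigma_t(x)\le s_0$ implies
$$
\frac{\tau^2}{\tau^2+\sigma_t^2(x)}\,\mathbb E_Z\Big[Z^2\,\mathbf 1\{\|b_{t,x}Z\|\le2\delta/3\}\Big]\ge\theta^{-1}. \tag{11}
$$
Fix a deterministic $t_0\ge1$ and define the stopping time
$$
\zeta:=\inf\Big\{t\ge t_0:\ \|\mu_t-u\|>\delta/3\ \text{ or }\ \max_X\sigma_t>s_0\Big\}.
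$$
Set $m_{t_0}:=\mu_{t_0}$ and
$$
m_{t+1}:=m_t+(\mu_{t+1}-\mu_t)\,\mathbf 1\big\{t<\zeta,\ \|\mu_{t+1}-\mu_t\|\le2\delta/3\big\}.
$$
The increments of $m_t$ are bounded and conditionally symmetric, so $m_t$ is a martingale.

Two functions within distance $\delta/3$ of $u$ differ by at most $2\delta/3$. Hence $m_t=\mu_t$ for $t_0\le t<\zeta$. On $\{\zeta>t_0\}$, every $m_t$ lies within distance $\delta$ of $u$. The process is constant from time $\zeta$ onward, and it converges to $f$ on $\{\zeta=\infty\}$. It therefore has a limit $m_\infty$. Since $m_t-m_{t_0}$ is bounded, $m_t=\mathbb E_tm_\infty$.

Define the posterior regret for the objective $m_\infty$ and its expected decrease by
$$
L_t:=\mathbb E_t\big[\max_Xm_\infty\big]-\max_Xm_t,
\qquad
U_t:=L_t-\mathbb E_tL_{t+1}.
$$
Jensen's inequality gives $L_t\ge0$ and $U_t\ge0$. We also have $L_t\le2\delta$.

**Lemma 4 (Surrogate regret).** *On $\{t_0\le t<\zeta\}$,*
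$$
\mathbb E_t\big[\mathrm{Reg}(t)\,\mathbf 1\{\zeta=\infty\}\big]\le L_t\le\theta v_t .
$$

*Proof.* On this event $m_t=\mu_t$, so
$$
L_t=\mathbb E_t\big[\max m_\infty-m_\infty(\hat x_t)\big].
$$
The integrand is nonnegative and equals $\mathrm{Reg}(t)$ when $\zeta=\infty$. This proves the first inequality.

For the second, use Lemma 2(b), the identity $\nabla_J\mu_t(\hat x_t)=0$, and orthogonality of martingale increments:
$$
\begin{aligned}
L_t&\le\theta\,\mathbb E_t\big|Q\nabla_Jm_\infty(\hat x_t)\big|^2
=\theta\sum_{s\ge t}\mathbb E_t\big|Q\nabla_J(m_{s+1}-m_s)(\hat x_t)\big|^2\\
&\le\theta\sum_{s\ge t}\mathbb E_t\big|Q\nabla_J(\mu_{s+1}-\mu_s)(\hat x_t)\big|^2=\theta v_t. \qquad ∎
\end{aligned}
$$

### B.3 Lower bound on the one-step decrease

Call round $t$ *quiet* if $\sigma_t(x_{t+1})\le1/\log T$. This event belongs to $\mathcal F_t$. By Lemma 3, at most $C(\log T)^{d+2}$ rounds fail to be quiet. Proposition 1 and Lemma 1 also give
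$$
v_t\ge c/T\qquad(1\le t\le T). \tag{12}
$$

**Lemma 5 (Decrease on quiet rounds).** *For all large $T$, every quiet round with $t_0\le t<\zeta$ and $t\le T$ satisfies*
$$
U_t\ge\frac1n\Big(\frac{v_t^2}{\theta^2B_n(\hat x_t)}-v_t\Big). \tag{13}
$$

*Proof.* Fix $x\in X$. If $\|b_{t,x}Z\|\le2\delta/3$, then $\mu_t+b_{t,x}Z$ is within distance $\delta$ of $u$. Restrict the expectation in (10) to this event and apply Lemma 2(b):
$$
\mathrm{KG}_t(x)\ge\theta^{-1}\big|Q\nabla_Jb_{t,x}(\hat x_t)\big|^2\,\mathbb E_Z\Big[Z^2\,\mathbf 1\{\|b_{t,x}Z\|\le2\delta/3\}\Big].
$$
Maximizing over $x$ and using (11) gives $V_t\ge\theta^{-2}\Gamma_t$.

Let $b:=b_{t,x_{t+1}}$. Since $m_t$ is a martingale,
$$
U_t=\mathbb E_t\big[\max m_{t+1}-m_{t+1}(\hat x_t)\big].
$$
This is the expectation (10) at $x_{t+1}$, restricted to $\{\|bZ\|\le2\delta/3\}$. The integrand in (10) is at most $2\|bZ\|$, and $\|b\|\le C/\log T$ on a quiet round. Therefore, for large $T$,
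$$
V_t-U_t\le2\,\mathbb E_Z\Big[\|bZ\|\,\mathbf 1\{\|bZ\|>2\delta/3\}\Big]\le Ce^{-c(\log T)^2}\le T^{-3}.
$$
Proposition 1 now yields
$$
U_t\ge\frac{v_t^2}{n\theta^2B_n(\hat x_t)}-\frac{v_t}{n\theta^2}-T^{-3}.
$$
By (12), $T^{-3}\le(1-\theta^{-2})v_t/n$ for large $T$. This proves (13). ∎

### B.4 Freezing the benchmark

The benchmark in (13) moves with $\hat x_t$. We replace it by a value that is known early in the run. Define
$$
S:=\inf\big\{t\ge t_0:\ t\ge\zeta\ \text{ or }\ v_t\le T^\gamma B_n(\hat x_t)\big\},
\qquad
\mathcal A:=\{S\le\eta T/2,\ S<\zeta\}\in\mathcal F_S .
$$
On $\mathcal A$, put
$$
\hat B:=B_n(\hat x_S),
\qquad
S':=\inf\big\{t\ge S:\ t\ge\zeta\ \text{ or }\ B_n(\hat x_t)>\theta\hat B\big\}.
$$
Note that $S'=\infty$ implies $\zeta=\infty$, and hence $\|f-u\|\le\delta/3$. Finally, let
$$
\Omega:=\mathcal A\cap\big\{S'=\infty,\ \hat B\le\theta^2B_n(f)\big\}.
$$

**Lemma 6 (Stability of the benchmark).** *For fixed $t_0$, we have $\mathbb P(\{\zeta=\infty\}\setminus\Omega)\to0$ as $T\to\infty$.*

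*Proof.* On a quiet round with $t_0\le t<\min\{S,T\}$, Lemmas 4 and 5 and (12) give
$$
U_t\ge cT^{\gamma-1}v_t\ge cT^{\gamma-1}(L_t+T^{-1}).
$$
On every round, concavity of the logarithm gives
$$
\mathbb E_t\log(L_{t+1}+T^{-1})\le\log(L_t+T^{-1})-\frac{U_t}{L_t+T^{-1}}.
$$
The logarithm ranges over an interval of length at most $C\log T$. Summing, and adding the rounds that are not quiet, we obtain
$$
\mathbb E\big[\min\{S,T\}\big]\le t_0+CT^{1-\gamma}\log T+C(\log T)^{d+2}=o(T).
$$
Markov's inequality shows that $\mathbb P(\{\zeta=\infty\}\setminus\mathcal A)\to0$.

Condition on $\mathcal F_S$ and work on $\mathcal A$. The martingale $Q\nabla_J\mu_t(\hat x_S)$, $t\ge S$, starts at zero and has second moment at most $v_S$. By Doob's inequality, its squared norm never exceeds $v_S\log T$, except with probability at most $1/\log T$.

Suppose that this bound holds and that $\zeta=\infty$. Let $y$ be either $x_f$ or any $\hat x_t$ with $t\ge S$. Lemma 2(c) gives
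$$
|y-\hat x_S|\le C\sqrt{v_S\log T}\le C\sqrt{T^\gamma\hat B\log T}.
$$
By the third part of Lemma 1,
$$
\Big|\sqrt{B_n(y)}-\sqrt{\hat B}\Big|\le CT^{-\gamma/2}\sqrt{\log T}\,\sqrt{\hat B}.
$$
For large $T$ this implies $S'=\infty$ and $\hat B\le\theta B_n(x_f,H)$. Lemma 2(a) and the second part of Lemma 1 give $B_n(x_f,H)\le\theta B_n(f)$. Thus $\Omega$ occurs. ∎

### B.5 Solving the recursion

**Lemma 7 (Conditional regret bound).** *Let $N:=\lfloor(1-\eta)T\rfloor$. For all large $T$, on $\mathcal A$,*
$$
\mathbb E\left[\frac{\mathrm{Reg}(T)}{B_n(f)}\,\mathbf 1_\Omega\,\middle|\,\mathcal F_S\right]\le\frac{\theta^7}{1-e^{-N/n}} .
$$

*Proof.* Condition on $\mathcal F_S$. For $t\ge S$, the process $\Lambda_t:=L_t\mathbf 1\{t<S'\}/\hat B$ is a bounded nonnegative supermartingale.

Consider a quiet round with $S\le t<S'$ and $t\le T$. Equation (13) and $U_t\ge0$ give
$$
nU_t\ge\Big(\frac{v_t^2}{\theta^3\hat B}-v_t\Big)_+ .
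$$
The right-hand side is nondecreasing in $v_t\geq0$, and $v_t\ge L_t/\theta$ by Lemma 4. Hence $nU_t\ge L_t^2/(\theta^5\hat B)-L_t$, and
$$
\mathbb E_t\Lambda_{t+1}\le\Lambda_t-\frac{\theta^{-5}\Lambda_t^2-\Lambda_t}{n}. \tag{14}
$$
This inequality also holds for $t\ge S'$, when both sides vanish.

Let $t_1<\dots<t_{N+1}$ be the first $N+1$ quiet rounds at or after $S$. They are stopping times, and for large $T$,
$$
t_{N+1}\le\eta T/2+N+C(\log T)^{d+2}\le T.
$$
Put $a_i:=\mathbb E[\Lambda_{t_i}\mid\mathcal F_S]$. By optional stopping, this sequence is nonincreasing. Equation (14) and Jensen's inequality give
$$
a_i-a_{i+1}\ge\frac{\theta^{-5}a_i^2-a_i}{n}.
$$
If $a_{N+1}>0$, then for every $i\le N$,
$$
\frac1{a_{i+1}}\ge\frac1{a_i}+\frac{a_i-a_{i+1}}{a_i^2}\ge\Big(1-\frac1n\Big)\frac1{a_i}+\frac{\theta^{-5}}n .
$$
Iterating gives $1/a_{N+1}\ge\theta^{-5}(1-(1-1/n)^N)$. Whether or not $a_{N+1}$ vanishes, we conclude that
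$$
\mathbb E[\Lambda_T\mid\mathcal F_S]\le a_{N+1}\le\frac{\theta^5}{1-e^{-N/n}} .
$$

By the definition of $\Omega$,
$$
\frac{\mathrm{Reg}(T)}{B_n(f)}\mathbf 1_\Omega\le\frac{\theta^2}{\hat B}\,\mathrm{Reg}(T)\,\mathbf 1\{\zeta=\infty\}\,\mathbf 1\{T<S'\}.
$$
By Lemma 4, the conditional expectation of the right-hand side given $\mathcal F_T$ is at most $\theta^2\Lambda_T$. This proves the lemma. ∎

### B.6 Completion of the proof of Theorem 1

Let $E$ be the event that $f$ belongs to the fixed piece, and let $\varepsilon>0$. By Lemma 3, $f$ is measurable with respect to the full observation history, up to null sets. We can therefore choose $t_0$ and $E_0\in\mathcal F_{t_0}$ such that
$$
\mathbb P(E\,\triangle\,E_0)\le\varepsilon,
\qquad
\mathbb P(E\cap\{\zeta<\infty\})\le\varepsilon .
$$
The second condition holds for large $t_0$ by Lemma 3, since $\|f-u\|\le\delta/4$ on $E$.

We have $E_0\in\mathcal F_S$. Apply Lemma 7 on $E_0\cap\Omega$ and bound the loss by $M$ on the rest of $E$. With Lemma 6, this gives
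$$
\limsup_{T\to\infty}\mathbb E\left[\mathbf 1_E\min\Big\{M,\frac{\mathrm{Reg}(T)}{B_{\kappa T}(f)}\Big\}\right]
\le\frac{\theta^7\,(\mathbb P(E)+\varepsilon)}{1-e^{-(1-\eta)/\kappa}}+2M\varepsilon .
$$
Let $\varepsilon\downarrow0$, sum over the pieces, and then let $\eta\downarrow0$. This proves (4). ∎

## Appendix C. Proof of Theorem 2

### C.1 A Gaussian approximation for every policy

Fix $\eta$ and one piece as in Appendix B.1, and let $E$ be the event that $f$ belongs to it. All limits below are uniform over policies.

Fix a deterministic sequence that visits every point of a countable dense subset of $X$ infinitely often. Before running the policy, take independent observations at its first $q:=\lfloor\sqrt T\rfloor$ points. Let $\mathcal G_q$ be generated by these observations. Let $\mathcal G$ additionally contain the policy's observations and randomization. Given $\mathcal G$, the process $f$ has the Gaussian posterior of a design with $T+q$ points. Denote its mean by $\mu$.

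Martingale convergence gives $\mathbb E[f\mid\mathcal G_q]\to f$ in $L^2(C^2(X))$ and $\mathbb P(E\mid\mathcal G_q)\to\mathbf 1_E$ in $L^1$. Conditioning on the larger field $\mathcal G$ at most doubles these errors. Hence the $\mathcal G$-measurable event
$$
E':=\big\{\mathbb P(E\mid\mathcal G)>1/2,\ \|\mu-u\|\le\delta\big\}
$$
satisfies $\mathbb P(E\,\triangle\,E')\to0$.

On $E'$, define
$$
a:=x_\mu,\qquad
v:=\mathbb E\big[|Q\nabla_Jf(a)|^2\mid\mathcal G\big],\qquad
G:=\frac{Q\nabla_Jf(a)}{\sqrt v},\qquad
z:=\frac{P(\hat x_T-a)}{\sqrt v}.
$$
Since $\nabla_J\mu(a)=0$, the vector $G$ is conditionally centered Gaussian with $\mathbb E[|G|^2\mid\mathcal G]=1$. The vector $z$ is $\mathcal G$-measurable. Also $v\le C\,\mathbb E[\|f-\mu\|^2\mid\mathcal G]$, which tends to zero in probability.

On $E\cap E'$, Lemma 2(c) and (d) give
$$
|x_f-a|\le C\sqrt v\,|G|,
\qquad
\mathrm{Reg}(T)\ge\min\Big\{\delta,\ \theta^{-1}v\,\big(|G-z|-\eta|G|\big)_+^2\Big\}. \tag{15}
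$$

### C.2 Completion of the proof of Theorem 2

Proposition 1 and the monotonicity of $nB_n$ give $B_T(a,H)\le(1+q/T)v$. By Lemma 1, Lemma 2(a) and (15), on $E\cap E'$,
$$
B_T(f)\le\theta v\Big(\sqrt{1+q/T}+CT^{-\gamma}|G|\Big)^2 .
$$
Thus $B_T(f)\le\theta^2v$ and $\delta\ge M\theta^2v$ on $E\cap E'$, outside an event of vanishing probability. Whenever these bounds hold,
$$
\min\Big\{M,\frac{\mathrm{Reg}(T)}{B_T(f)}\Big\}\ge\theta^{-3}\min\Big\{M,\big(|G-z|-\eta|G|\big)_+^2\Big\}. \tag{16}
$$

Anderson's inequality (Anderson, 1955) states that a centered Gaussian vector is at least as likely to lie in a centered ball as in any translate of that ball. Combine it with $\min\{M,y\}\ge y-y^2/(4M)$ and the Gaussian bound $\mathbb E[|G|^4\mid\mathcal G]\le3$:
$$
\mathbb E\big[\min\{M,|G-z|^2\}\mid\mathcal G\big]\ge\mathbb E\big[\min\{M,|G|^2\}\mid\mathcal G\big]\ge1-\frac1M .
$$
The map $y\mapsto\min\{M,y_+^2\}$ is $2\sqrt M$-Lipschitz, and $\mathbb E[|G|\mid\mathcal G]\le1$. Taking expectations in (16) therefore gives
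$$
\mathbb E\left[\mathbf 1_E\min\Big\{M,\frac{\mathrm{Reg}(T)}{B_T(f)}\Big\}\right]\ge\theta^{-3}\Big(1-\frac1M-2\eta\sqrt M\Big)\mathbb P(E)-o(1).
$$
Summing over the pieces and letting $\eta\downarrow0$ proves (5). ∎

## Appendix D. Proofs for Section 4

### D.1 Proof of Corollary 1

The Matérn space $\mathcal H$ consists of the restrictions to $X$ of functions in the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm. Fix $i\in J$ and a smooth function $\psi$, supported in the unit ball, with $\nabla\psi(0)=e_i$. For $h\le1$, the function
$$
\psi_{x,h}(y):=h^\nu\psi\big((y-x)/h\big)
$$
satisfies
$$
\|\psi_{x,h}\|_{\mathcal H}\le C,
\qquad
\|\psi_{x,h}\|_\infty\le Ch^\nu,
\qquad
\nabla\psi_{x,h}(x)=h^{\nu-1}e_i. \tag{17}
$$
Take $h:=n^{-1/(2\nu)}$. In (2), let the $i$th component of $g$ be a small constant multiple of $\psi_{x,h}$ and let the others vanish. Since $Q_{ii}>0$, this gives $B_n\ge ch^{2\nu-2}=cn^{-(1-1/\nu)}$.

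For the reverse inequality, let $g$ be one component of a feasible vector, so that $|g|\le\tau h^\nu$ on $X$. Extend $g$ to $\mathbb R^d$ with bounded Sobolev norm. Write $g=g_{\rm lo}+g_{\rm hi}$ by splitting its Fourier transform at radius $1/h$. With $p:=\lfloor\nu\rfloor+1$, the Cauchy–Schwarz inequality gives
$$
|g_{\rm hi}|\le Ch^\nu,
\qquad
|\nabla g_{\rm hi}|\le Ch^{\nu-1},
\qquad
|\nabla^pg_{\rm lo}|\le Ch^{\nu-p}.
$$
Choose a subcube of $X$ of side $h$ that contains $x$. On this subcube, the Taylor polynomial of $g_{\rm lo}$ at $x$ of degree $p-1$ is bounded by $Ch^\nu$. By rescaling and the equivalence of norms on polynomials of fixed degree, its gradient at $x$ is at most $Ch^{\nu-1}$. Thus $|\nabla g(x)|\le Ch^{\nu-1}$ and $B_n\le Cn^{-(1-1/\nu)}$.

Theorem 1 and Markov's inequality give
$$
\limsup_{T\to\infty}\mathbb P\big(f\in\mathcal R,\ \mathrm{Reg}(T)\ge MB_T(f)\big)\le2/M.
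$$
Together with the vertex case of Lemma 3, this proves the rate for KG. The final assertion follows from Theorem 2 with $M=2$. ∎

### D.2 Proof of Corollary 2

The squared-exponential space embeds continuously in every Sobolev space on $X$. The upper bound in Appendix D.1 therefore holds for every $\nu>2$. With Lemma 1, this gives $B_T=T^{-1+o(1)}$.

We next show that, for fixed $(x,H)$ and $\kappa\ge1$,
$$
\kappa B_{\kappa n}/B_n\to1\qquad(n\to\infty). \tag{18}
$$
Expanding the kernel around $x$ gives the standard orthonormal basis
$$
e_p(y):=\frac{(y-x)^p}{l^{|p|}\sqrt{p!}}\,e^{-|y-x|^2/(2l^2)},\qquad p\in\mathbb N_0^d .
$$
For $\lambda\in(0,1)$, define
$$
(D_\lambda g)(y):=g\big(x+\lambda(y-x)\big)\,e^{-(1-\lambda^2)|y-x|^2/(2l^2)} .
$$
Then $D_\lambda e_p=\lambda^{|p|}e_p$, so $D_\lambda$ is compact on $\mathcal H$. Applied componentwise, it satisfies $\ell_x(D_\lambda g)=\lambda\ell_x(g)$. Convexity of $X$ gives $\|D_\lambda g\|_\infty\le\|g\|_\infty$.

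Let $g_n$ be feasible for $B_{\kappa n}$, with $\ell_x(g_n)^2\ge(1-o(1))B_{\kappa n}$. The sequence $g_n$ is bounded in $\mathcal H^J$ and tends to zero pointwise, so it tends to zero weakly. Compactness gives $\|D_\lambda g_n\|_{\mathcal H}\to0$. Hence
$$
\|D_\lambda g_n\|_{\mathcal H}^2+n\tau^{-2}\|D_\lambda g_n\|_\infty^2\le\kappa^{-1}+o(1),
$$
and $B_n\ge(\lambda^2\kappa-o(1))B_{\kappa n}$. Letting $\lambda\uparrow1$ and using the monotonicity of $nB_n$ proves (18). If $\mathcal H$ is finite-dimensional, the same argument applies with the identity in place of $D_\lambda$.

By (18) and bounded convergence, the left-hand side of (6) equals
$$
\frac1\kappa\limsup_{T\to\infty}\mathbb E\left[\min\Big\{\kappa M,\frac{\mathrm{Reg}(T)}{B_{\kappa T}(f)}\Big\}\,\middle|\,f\in\mathcal E\right].
$$
Theorem 1 bounds this by $1/(\kappa(1-e^{-1/\kappa}))$, which tends to $1$ as $\kappa\to\infty$. ∎

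### D.3 Proof of Proposition 2

Choose $\eta\in(0,1)$ with $\eta+2\sqrt{d\eta}\le\varepsilon/4$. Finitely many pieces cover $\mathcal R$ up to prior probability $\varepsilon/4$. We treat each of them with the notation of Appendix C.1 and take the smallest resulting constant $c$.

Some coordinate of $G$ has conditional variance at least $1/d$, so $\mathbb P(|G-z|\le r\mid\mathcal G)\le r\sqrt d$. With conditional probability at least $1-\varepsilon/4$, we therefore have both $|G|\le\eta^{-1/2}$ and $|G-z|\ge2\sqrt\eta$. On $E\cap E'$, Equation (15) then gives
$$
\mathrm{Reg}(T)\ge\min\{\delta,\eta v/2\},
\qquad
|x_f-a|^2\le Cv. \tag{19}
$$
It remains to bound $v$ from below when (19) holds. For $i\in J$ and nonzero $g\in\mathcal H$, the representation (7) gives
$$
v\ge c\operatorname{Var}(\partial_if(a)\mid\mathcal G)\ge c\,\frac{(\partial_ig(a))^2}{\|g\|_{T+q}^2}. \tag{20}
$$

**Nonadaptive designs.** We first show that the law of $x_f$, restricted to $\{f\in\mathcal R,\ x_f\in(0,1)^d\}$, is absolutely continuous. Let $D\subset(0,1)^d$ be a Borel null set. Since $\nabla f$ is Lipschitz, $\nabla f(D)$ is null. Thus, for almost every $w\in\mathbb R^d$, the function $f+\langle w,\cdot\rangle$ has no critical point in $D$. By Fubini's theorem, there is a deterministic $w$ for which this function almost surely has no regular maximizer in $D$. Linear functions belong to the Matérn space, so the Cameron–Martin theorem transfers this statement to $f$.

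Put $h:=T^{-1/(2\nu+d)}$ and condition on the design. Call a point *crowded* if more than $KTh^d$ of the $T+q$ design points lie within distance $2h$ of it. The crowded set has Lebesgue measure at most $C/K$. By absolute continuity, a sufficiently large fixed $K$ makes the probability that $x_f$ is interior and crowded at most $\varepsilon/4$, uniformly over designs.

Suppose that $x_f$ is not crowded. If $|x_f-a|>h$, then (19) gives $v\ge ch^2\ge ch^{2\nu-2}$. Otherwise, at most $KTh^d$ design points lie in the support of $\psi_{a,h}$. By (17),
$$
\|\psi_{a,h}\|_{T+q}^2\le C\big(1+KTh^{2\nu+d}\big)=C(1+K),
$$
and (20) again gives $v\ge ch^{2\nu-2}$. Together with (19), this proves the first statement.

**Policies with small cumulative regret.** Let $g(y):=\partial_{x_i}k(x,y)|_{x=a}$. Stationarity gives $g(a)=0$, and $\partial_ig(a)=\|g\|_{\mathcal H}^2$ is a positive constant. In particular, $|g(y)|\le C|y-a|$.

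Suppose the cumulative regret is at most $A$. Lemma 2(d) and (19) give
$$
\sum_{t=1}^T|x_t-a|^2\le2\sum_{t=1}^T|x_t-x_f|^2+2T|x_f-a|^2\le C(A+Tv).
$$
Since $q\le\sqrt T\le A$, Equation (20) yields $1\le Cv(A+A^2v)$. Hence $v\ge c/A$, and (19) proves the second statement. ∎
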